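\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\ALCHI}{\ensuremath{\mathcal{ALCHI}}}
\newcommand{\Labs}{\ensuremath{\mathcal{ALCHI}^{\mathsf{abs}}}}
\newcommand{\TwoExp}{\textsc{2ExpTime}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lev}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rfn}{\mathrel{\underline{\mathsf{refines}}}}
\newcommand{\abst}{\mathrel{\underline{\mathsf{abstracts}}}}

\title{A Short Proof that Satisfiability in \Labs{} is \TwoExp-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

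\begin{document}
\maketitle

\begin{abstract}
The description logic \Labs{} of Lutz and Schulze relates objects on a tree
of abstraction levels by means of quantifier-free conjunctive queries, which
must be connected in abstraction statements. Its satisfiability problem is
\TwoExp-complete. We give a short and self-contained proof of the upper bound
for the full logic under its original semantics. It unravels a model into a
tree and checks the ontology on overlapping pieces of bounded depth, without
ever decomposing a query. The lower bound is obtained, as in the original
work, from conjunctive query entailment in \ALCI.
\end{abstract}

\section{Introduction}

An ontology may have to describe the same thing at several granularities, for
instance once as a molecule and once as a group of atoms. Lutz and
Schulze~\cite{LS23} designed the description logic (DL) \Labs{} for this
purpose. It adds to \ALCHI{} named abstraction levels and statements such as
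\[
  L{:}\,\mathsf{O}(x_1)\wedge\mathsf{H}(x_2)\wedge\mathsf{H}(x_3)\wedge
  \mathsf{bond}(x_1,x_2)\wedge\mathsf{bond}(x_1,x_3)
  \;\rfn\; L'{:}\,\mathsf{Water},
\]
which assigns to each water molecule on level $L'$ a tuple of atoms, called
an ensemble, on the finer level $L$. There are similar statements for roles,
and abstraction statements that work in the opposite direction. The main
theorem of~\cite{LS23} says that satisfiability in \Labs{} is
\TwoExp-complete.

The difficult half is the upper bound. The original proof assembles a model
from mosaics, each of which is a single slice through the levels. The
conjunctive query (CQ) in an abstraction statement might map into many slices
at once, and this has to be prevented. For that reason, CQs are split into
components, and each mosaic records forbidden incoming and outgoing partial
homomorphisms. Mosaics are subject to four conditions and the edges between
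them to another nine.

We show that this bookkeeping can be dropped. The proof rests on two
observations about the slices, which we call clusters. First, whenever a
homomorphism triggers an abstraction or refinement in a model, it meets at
most two clusters. It follows that a model remains a model when its clusters
are unraveled into a tree without backtracking. Second, for inputs of size
$n$ this tree has exponential branching and exponentially large nodes, so a
piece of depth $n$ is \emph{still only of single exponential size}. Such a
piece has room for an entire connected CQ. We use these pieces as mosaics.
They carry no annotations, two of them fit together if they agree on their
overlap, and all four kinds of abstraction and refinement are covered by one
argument.

The upper bound applies to \Labs{} exactly as defined in~\cite{LS23} and
uses no earlier theorem. For the lower bound we follow the short reduction
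given there. We do not revisit the finer results of~\cite{LS23} on fragments
and on undecidable variants.

The correctness proof and the time analysis of the algorithm are in the
appendix.

\medskip\noindent{\bf Related Work.}
The closest work is~\cite{LS23}, which contains the only earlier proof that
we know of; a sequel studies abstraction DLs based on
$\mathcal{EL}$~\cite{LS24}. From~\cite{LS23} we take the clusters, the
insight that abstraction queries cannot spread over many of them, and the use
of mosaic elimination, a method that goes back to Pratt~\cite{Pratt}.
Handling a CQ through bounded-depth pieces of a tree model is an established
idea in query answering. It underlies the blocking conditions of Levy and
Rousset~\cite{LR} and of Ortiz, Calvanese, and Eiter~\cite{OCE}, and the
forest-shaped mosaics of Lutz, Seylan, and Wolter~\cite{LSW}. Unraveling
without backtracking is the familiar construction of the universal cover of a
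graph, see e.g.~\cite{Angluin}. Our contribution is to apply these two tools
to clusters, where together they suffice for the optimal bound.

\section{Preliminaries}

\paragraph{Base DLs.}
A \emph{role} is a role name $r$ or its inverse $r^-$. \emph{Concepts} are
formed from concept names using $\neg$, $\sqcap$, $\sqcup$, $\exists R.C$,
and $\forall R.C$, with $R$ a role. The concepts $\top$ and $\bot$ abbreviate
$A\sqcup\neg A$ and its negation. A concept without $\exists$ and $\forall$
is \emph{propositional}. Interpretations $\I=(\Delta^\I,\cdot^\I)$ have a
non-empty domain and evaluate concepts and roles in the standard
way~\cite{BHLS}. An \emph{\ALCI-ontology} is a finite set of concept
inclusions (CIs) $C\sqsubseteq D$, and $\I$ is a model of it if
$C^\I\subseteq D^\I$ for each of them.

\paragraph{Conjunctive Queries.}
A CQ is a conjunction of atoms $C(x)$ and $R(x,y)$, with $C$ a concept and
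$R$ a role, in which some variables may be existentially quantified. The
others form the tuple of \emph{answer variables}. A CQ is \emph{full} if no
variable is quantified and \emph{Boolean} if all are. It is \emph{connected}
if its role atoms form a connected undirected graph on its variables. A
\emph{homomorphism} from $q$ to $\I$ is a map from the variables of $q$ to
$\Delta^\I$ that makes all atoms true. The set $q(\I)$ of \emph{answers}
consists of the images of the tuple of answer variables under homomorphisms.

\section{DLs with Abstraction and Refinement}

We recall the definitions of~\cite{LS23}, arranged so that every statement
has a premise and a conclusion. An \emph{\Labs-ontology} is a finite set of
statements of the six forms in Figure~\ref{fig:sem}: concept and role
inclusions, concept and role refinements, and concept and role abstractions.
There, $L,L'$ are \emph{abstraction levels}, $C,D$ are concepts, $R,S$ are
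roles, $q$ is a full CQ, and $q_R$ has the form
$C_1(x)\wedge R(x,y)\wedge C_2(y)$. In abstractions, $q$ must be connected.

\begin{figure}[t]
\centering\small
\begin{tabular}{@{}llcl@{}}
\toprule
Statement & Premise & on level & Conclusion\\
\midrule
$C\sqsubseteq_L D$ & $C(x)$ & $L$ & $x\in D^{\I_L}$\\
$R\sqsubseteq_L S$ & $R(x,y)$ & $L$ & $(x,y)\in S^{\I_L}$\\
$L{:}q(\bar x)\rfn L'{:}C$ & $C(x)$ & $L'$ & $\rho_L(x)\in q(\I_L)$\\
$L{:}q(\bar x,\bar y)\rfn L'{:}q_R(x,y)$ & $q_R(x,y)$ & $L'$ &
  $(\rho_L(x),\rho_L(y))\in q(\I_L)$\\
$L'{:}C\abst L{:}q(\bar x)$ & $q(\bar x)$ & $L$ &
  $\bar x=\rho_L(d)$ for some $d\in C^{\I_{L'}}$\\
$L'{:}R\abst L{:}q(\bar x,\bar y)$ & $q(\bar x,\bar y)$ & $L$ &
  $\bar x=\rho_L(d)$, $\bar y=\rho_L(e)$ for some $(d,e)\in R^{\I_{L'}}$\\
\bottomrule
\end{tabular}
\caption{Statements and their meaning. The values of $\rho$ in a conclusion
must be defined and have the length of $\bar x$ and $\bar y$, respectively.}
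\label{fig:sem}
\end{figure}

An \emph{A-interpretation} $\I=(\Lev_\I,\prec,(\I_L)_{L\in\Lev_\I},\rho)$
consists of
\begin{itemize}
\item a set $\Lev_\I$ of levels that forms a rooted tree, where $L\prec L'$
  says that $L$ is a child of $L'$;
\item interpretations $\I_L$ with pairwise disjoint domains;
\item a partial function $\rho$ that may assign to an element $d$ on level
  $L'$ and a level $L\prec L'$ a non-empty tuple $\rho_L(d)$ over
  $\Delta^{\I_L}$, possibly with repetitions.
\end{itemize}
We call $\rho_L(d)$ an \emph{ensemble} of $d$, and $d$ an \emph{owner} of
each of its entries. It is required that
\begin{itemize}
\item[$(*)$] every element has at most one owner.
\end{itemize}

A \emph{match} of a statement is a homomorphism from its premise to the
interpretation on the level shown in Figure~\ref{fig:sem}. The match is
\emph{fulfilled} if the conclusion holds for the images of the premise
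variables. The A-interpretation $\I$ \emph{satisfies} the statement if all
matches are fulfilled, the levels mentioned are in $\Lev_\I$, and, for
refinements and abstractions, $L\prec L'$. A \emph{model} of an ontology
satisfies all its statements. The \emph{satisfiability problem} asks, given
an ontology $\Ont$, a concept $C_0$, and a level $L_0$, whether $\Ont$ has a
model $\I$ with $C_0^{\I_{L_0}}\neq\emptyset$. If so, $C_0$ is
\emph{$L_0$-satisfiable w.r.t.\ $\Ont$}.

\section{Upper Bound}
\label{sec:upper}

This section establishes the following.

\begin{theorem}
\label{thm:upper}
Satisfiability in \Labs{} is in \TwoExp.
\end{theorem}

Let $\Ont,C_0,L_0$ be the input, and let $\Lev_\Ont$ consist of $L_0$ and the
levels in $\Ont$. We first normalize concepts. Rewrite each $\forall R.C$ as
$\neg\exists R.\neg C$. Then, working from the inside out, replace each
subconcept $\exists R.B$ of the input, including those in CQs, by a fresh
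concept name $X$, and add
\[
  X\sqsubseteq_L\exists R.B \qquad\text{and}\qquad \exists R.B\sqsubseteq_L X
  \qquad\text{for all } L\in\Lev_\Ont .
\]
This takes polynomial time and preserves satisfiability in both directions.
Afterwards all concepts are propositional, except for the displayed
occurrences of $\exists R.B$. We call the CIs $X\sqsubseteq_L\exists R.B$
\emph{existential} and all other statements \emph{local}. We read
$\exists R.B\sqsubseteq_L X$ as having the premise $R(x,y)\wedge B(y)$ and
the conclusion $x\in X^{\I_L}$. Let $n\geq 2$ be the size of the normalized
input. The premise of every local statement is now a connected CQ with at
most $n$ variables.

\subsection{Clusters}

Write $L\prec L'$ if some refinement or abstraction in $\Ont$ demands it. If
this gives a cycle or a level with two parents, there is no model and we
reject. So assume that $(\Lev_\Ont,\prec)$ is a forest.

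A \emph{structure} is defined like an A-interpretation, with these changes:
its levels are given by this forest, domains may be empty, only the concept
and role names of the input are interpreted, and ensembles have length at
most $n$. A structure $\I$ is \emph{inhabited} if no level is empty and
$C_0^{\I_{L_0}}\neq\emptyset$.

Then $C_0$ is $L_0$-satisfiable w.r.t.\ $\Ont$ iff some inhabited structure
satisfies $\Ont$. Indeed, we may delete from a model everything that a
structure cannot have, as no premise or conclusion can use it. Conversely, a
structure that is inhabited becomes an A-interpretation when we put a fresh
one-element level above the roots of the forest and interpret all remaining
names as empty.

By~$(*)$, and since owners lie one level higher, ownership arranges the
elements of a structure into disjoint rooted trees. We call them
\emph{clusters}. A cluster spans at most $n$ levels and an element owns at
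most $n^2$ others. Hence a cluster has at most
\[
  m:=n^{2n}
\]
elements. If $U$ is a union of clusters of $\I$, then the restriction
$\I|_U$ is again a structure. The next lemma is the only place where we look
at the individual forms of abstraction and refinement.

\begin{lemma}
\label{lem:local}
Let $\I$ be a structure and $\alpha$ a local statement.
\begin{enumerate}
\item Let $U$ be a union of clusters. A map into $U$ is a match of $\alpha$
  in $\I$ iff it is one in $\I|_U$, and it is fulfilled in $\I$ iff it is
  fulfilled in $\I|_U$.
\item The range of a fulfilled match of $\alpha$ meets at most two clusters.
\end{enumerate}
\end{lemma}

\begin{proof}
The premise and conclusion of $\alpha$ use only propositional concepts and
full CQs. Whether these hold for given elements depends only on the concept
names and role edges on those elements. Apart from the elements in the range
of the match, a conclusion involves only the entries of their ensembles (for
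refinements) or their owners (for abstractions). All of these are in $U$,
which proves Point~1.

For Point~2, the premises of inclusions and refinements have at most two
variables. The premise of an abstraction is full, so the range of a fulfilled
match consists of the entries of at most two ensembles. Each ensemble lies
within one cluster.
\end{proof}

\subsection{Mosaics}

Put $k:=nm$. A \emph{node} is a word $w$ over $\{1,\dots,k\}$, and its
\emph{depth} is $|w|$. The nodes form a tree with root $\eps$ in which $w$ is
\emph{adjacent} to its children $w1,\dots,wk$. A \emph{tree structure} is a
structure in which
\begin{itemize}
\item each element is a pair $(w,a)$ with $w$ a node and
  $a\in\{1,\dots,m\}$; we say that it \emph{sits at}~$w$;
\item each cluster sits at a single node;
\item role edges only join elements at equal or adjacent nodes.
\end{itemize}
The \emph{window} $\I[w,\ell]$ of a tree structure $\I$ is its restriction to
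the elements $(wv,a)$ with $|v|\leq\ell$, where $(wv,a)$ is renamed to
$(v,a)$. Up to renaming, this is a restriction to a union of clusters, so
Point~1 of Lemma~\ref{lem:local} applies to it.

A \emph{mosaic} is a tree structure $M$ without elements of depth greater
than $n$ such that
\begin{enumerate}
\item $M$ satisfies all local statements;
\item every match of an existential CI at an element of depth~1 is fulfilled.
\end{enumerate}
Condition~2 refers to depth~1 because the required successor may sit at the
parent node. A mosaic is \emph{initial} if it is inhabited and has no element
at $\eps$. It is \emph{good} in a set $\M$ of mosaics if for each
$i\in\{1,\dots,k\}$ there is an $M'\in\M$ with
\[
  M'[\eps,n-1]=M[i,n-1].
\]

The algorithm starts with the set of all mosaics. As long as the current set
contains a mosaic that is not good in it, that mosaic is removed. Let $\M^*$
be the final set. The algorithm accepts iff $\M^*$ contains an initial
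mosaic.

\begin{lemma}
\label{lem:correct}
$C_0$ is $L_0$-satisfiable w.r.t.\ $\Ont$ iff $\M^*$ contains an initial
mosaic.
\end{lemma}

For the ``if'' direction we glue mosaics along their overlaps. For the ``only
if'' direction we unravel a model and take its windows. The following example
shows why the unraveling must not place two copies of a cluster next to the
same node.

\begin{example}
Take the CIs $X\sqsubseteq_L\exists r.A$ and $X\sqsubseteq_L\exists r.B$ and
the role abstraction $L'{:}s\abst L{:}q(x,y_1y_2)$ with
$q=r(x,y_1)\wedge A(y_1)\wedge r(x,y_2)\wedge B(y_2)$. In a model, the two
successors demanded for an instance of $X$ form an ensemble and thus lie in
one cluster. If we copied this cluster once for each CI, a match could send
$y_1$ and $y_2$ to different copies, and it would not be fulfilled.
\end{example}

Mosaics have $2^{O(n^2\log n)}$ elements, so there are double exponentially
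many, and the algorithm runs in double exponential time. Together with
Lemma~\ref{lem:correct}, this gives Theorem~\ref{thm:upper}. Full proofs are
in Appendix~\ref{app}.

\section{Lower Bound}

We use the following result of Lutz~\cite{Lutz08}. It is \TwoExp-hard to
decide, given an \ALCI-ontology $\T$, a concept name $A_0$, and a Boolean CQ
$q$, whether $q$ has a homomorphism to every model $\I$ of $\T$ with
$A_0^\I\neq\emptyset$. We write $\T,A_0\models q$ for this. The reduction
below is that of~\cite[Section~5.1]{LS23}. We only add concept names $G_j$
so that $q$ need not be connected.

\begin{theorem}
\label{thm:complete}
Satisfiability in \Labs{} is \TwoExp-complete.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper} and closure of \TwoExp{} under complement, it
suffices to reduce $\T,A_0\not\models q$ to satisfiability. Let
$q_1,\dots,q_s$ be the connected components of $q$ with the quantifiers
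removed, let $x_j$ be a variable of $q_j$, and let $G_1,\dots,G_s$ be fresh
concept names. The ontology $\Ont$ contains $C\sqsubseteq_L D$ for each
$C\sqsubseteq D$ in $\T$, as well as
\[
  G_j\sqsubseteq_L\forall r.G_j\sqcap\forall r^-.G_j
  \qquad\text{and}\qquad
  L'{:}\bot\abst L{:}\,q_j\wedge G_j(x_j)
\]
for all $j$ and all role names $r$ in $\T$ or $q$. Let
$C_0=A_0\sqcap(G_1\sqcup\dots\sqcup G_s)$.

If $\T,A_0\not\models q$, there are a model of $\T$ with an instance of $A_0$
and a $j$ such that $q_j$ has no answer in it. Put this model on level $L$,
make $G_j$ true everywhere and the other $G_i$ nowhere, give $L'$ a single
element, and leave $\rho$ undefined. This shows that $C_0$ is $L$-satisfiable
w.r.t.\ $\Ont$.

Conversely, let $\I$ be a model of $\Ont$ and
$d\in(A_0\sqcap G_j)^{\I_L}$. The set $G_j^{\I_L}$ is closed under the role
names of $\T$ and $q$ and their inverses. Restricting $\I_L$ to it therefore
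does not change which concepts of $\T$ and $q$ its elements satisfy. The
restriction is a model of $\T$ that contains $d$. It has no answer to $q_j$,
since an answer would yield a match of the $j$-th abstraction, and no such
match can be fulfilled. Thus $\T,A_0\not\models q$.
\end{proof}

\section{Conclusion}

The \TwoExp{} upper bound for \Labs{} needs only that clusters are of
exponential size, that premises are connected, and that a fulfilled match is
confined to two clusters. The proof also indicates what goes wrong in the
three variants shown undecidable in~\cite{LS23}. If the levels form a
directed acyclic graph and an element may have an owner on each parent level,
clusters can be infinite. If CQs may have quantified variables,
Lemma~\ref{lem:local} fails. If only repetition-free tuples trigger an
abstraction, a match in the unraveling need not project to a match in the
original model. It would be interesting to see which other base DLs can be
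treated by the same argument.

\appendix

\section{Proofs for Section~\ref{sec:upper}}
\label{app}

We prove the two directions of Lemma~\ref{lem:correct} and then bound the
running time. Both directions use a simple fact. The premise of a local
statement is connected, and role edges only join equal or adjacent nodes. So
for any match of a local statement in a tree structure,
\begin{equation}
\label{eq:conn}
\text{the nodes hit by the match form a connected set of at most $n$ nodes.}
\end{equation}

\subsection{Soundness}

Let $M_\eps\in\M^*$ be initial. All members of $\M^*$ are good in $\M^*$, so
we can inductively choose a mosaic $M_w\in\M^*$ for every node $w$ such that
$M_{wi}[\eps,n-1]=M_w[i,n-1]$. Then
\begin{equation}
\label{eq:overlap}
  M_w[v,\ell]=M_{wv}[\eps,\ell]\qquad\text{whenever } |v|+\ell\leq n.
\end{equation}
This is trivial for $v=\eps$. For $v=iu$, the choice of $M_{wi}$ and
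induction on $|v|$ give
$M_w[iu,\ell]=M_{wi}[u,\ell]=M_{wiu}[\eps,\ell]$.

Place each $M_w$ at $w$ by renaming $(v,a)$ to $(wv,a)$, so that it covers
the nodes $wv$ with $|v|\leq n$. Two placed mosaics cover a common node only
if they are placed at nodes $w$ and $wv$ with $|v|\leq n$. In that case,
\eqref{eq:overlap} with $\ell=n-|v|$ says that they have the same restriction
to their common nodes. The union of all placed mosaics is thus a tree
structure $\J$ with
\[
  \J[w,n]=M_w\qquad\text{for all nodes } w.
\]
In particular, $\J$ is inhabited and has no element at $\eps$. It remains to
show that $\J$ satisfies $\Ont$.

Every element of $\J$ sits at some node $wi$ and hence has depth~1 in $M_w$.
By Condition~2 of mosaics, $\J$ satisfies the existential CIs. Now let $h$ be
a match of a local statement, and let $w$ be the topmost node that it hits.
By~\eqref{eq:conn}, the range of $h$ lies in the window $\J[w,n]=M_w$. By
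Condition~1 of mosaics and Point~1 of Lemma~\ref{lem:local}, $h$ is
fulfilled.

\subsection{Completeness}

Let $\I$ be an inhabited structure that satisfies $\Ont$. For each element
$d$ and each existential CI $X\sqsubseteq_L\exists R.B$ with
$d\in X^{\I_L}$, pick an $R$-successor of $d$ in $B^{\I_L}$. For a cluster
$K$, let $W(K)$ be the set of clusters that contain a successor picked for an
element of $K$. Then $|W(K)|\leq nm=k$.

We label some nodes $w\neq\eps$ with clusters $K_w$, from the top down. Choose
one element on each level, taking an instance of $C_0$ on $L_0$, and use the
at most $n$ clusters of these elements to label children of $\eps$. Once $w$
is labeled, use the clusters in $W(K_w)$ to label children of $w$, each
cluster once, but leave out $K_w$ itself and the label of the parent of $w$,
if it has one. All other nodes remain unlabeled. By construction,
\begin{itemize}
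\item[$(\dagger)$] for every labeled node $w$, the labels of $w$ and of its
  labeled neighbors are pairwise distinct and include all of $W(K_w)$.
\end{itemize}

Let $\J$ have the elements $(w,d)$ with $w$ labeled and $d\in K_w$, and put
$\pi(w,d)=d$. The element $(w,d)$ has the same level and concept names as
$d$. Its ensembles are those of $d$, with each entry $e$ replaced by $(w,e)$.
There is an $r$-edge from $(w,d)$ to $(v,e)$ iff $w$ and $v$ are equal or
adjacent and $\I$ has an $r$-edge from $d$ to $e$. Numbering the elements of
each cluster from $\{1,\dots,m\}$, we may regard $\J$ as a tree structure.

We claim that $\J$ satisfies $\Ont$. For existential CIs, a successor $e$
picked for $d\in K_w$ lies by~$(\dagger)$ in the label of a node $v$ that is
equal or adjacent to $w$. Then $(v,e)$ is the required successor of $(w,d)$.

Now let $h$ be a match of a local statement in $\J$. As $\pi$ preserves
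levels, propositional concepts, and role edges, $\pi\circ h$ is a match in
$\I$, and it is fulfilled there. By Point~2 of Lemma~\ref{lem:local}, the
nodes hit by $h$ carry at most two different labels. They form a connected
set by~\eqref{eq:conn}. A connected set of three or more nodes contains a
node together with two of its neighbors, and by~$(\dagger)$ these carry three
different labels. So $h$ hits a single node or two adjacent nodes. Let $U$ be
the set of elements that sit there. Adjacent nodes have different labels,
and thus $\pi$ is an isomorphism from $\J|_U$ to $\I|_{\pi(U)}$. Both $U$ and
$\pi(U)$ are unions of clusters. By Point~1 of Lemma~\ref{lem:local},
$\pi\circ h$ is fulfilled in $\I|_{\pi(U)}$, so $h$ is fulfilled in $\J|_U$
and therefore in $\J$. This proves the claim.

Every window $\J[w,n]$ is a mosaic. Condition~1 holds by Point~1 of
Lemma~\ref{lem:local}. Condition~2 holds because the successors of an element
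of depth~1 have depth at most $2\leq n$ and so belong to the window. Moreover,
$\J[w,n]$ is good in any set that contains all these windows, as witnessed by
$\J[w1,n],\dots,\J[wk,n]$. Hence none of them can be the first to be removed,
and all are in $\M^*$. Finally, $\J[\eps,n]$ is initial by the choice of the
labels of the children of $\eps$.

\subsection{Running Time}

There are at most $k^{n+1}$ nodes of depth at most $n$. The elements of all
mosaics thus come from a fixed set of size at most
$N:=k^{n+1}m=2^{O(n^2\log n)}$. A structure on a subset of it is described by
$N^{O(1)}$ bits, which leaves $2^{N^{O(1)}}$ candidates. To test whether a
candidate is a mosaic, we try at most $N^n$ maps per statement, each in time
$N^{O(1)}$. Each round of the elimination makes $k$ comparisons for each pair
of mosaics, and every round but the last removes a mosaic. The total time is
$2^{2^{O(n^2\log n)}}$, where $n$ is polynomial in the size of the original
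input.

\end{document}
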